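# Two-layer ReLU networks provably satisfy the Neural Feature Ansatz in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Feature Ansatz (NFA) asserts that the Gram matrix $W^\top W$ of a trained layer is proportional to a power of the network's average gradient outer product (AGOP). It is the premise behind Recursive Feature Machines (RFMs). Radhakrishnan, Belkin and Drusvyatskiy [1] proved it for linear networks, but for nonlinear networks it has remained mainly an empirical observation. We prove it for wide two-layer ReLU networks on high-dimensional Gaussian inputs. Both layers are trained by unregularized gradient flow from a balanced random initialization of intermediate scale. For arbitrary labels of bounded variance, we show that
$$W^\top W=(1\pm o(1))\,(2\pi\,\mathrm{AGOP}+\epsilon I)^{1/2}$$
in the positive semidefinite order, throughout the phase in which the network learns the quadratic part of the labels. This is the smoothed AGOP update of linear RFM, with $\epsilon$ determined by the initialization. For low-rank quadratic targets and networks with an affine skip connection, the NFA holds in operator norm down to polylogarithmic initialization scales, and the network recovers the target matrix. The proofs rest on an approximate conservation law between neurons of opposite sign.

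## 1 Introduction

Training makes the first layer $W$ of a neural network amplify some input directions more than others. A theory of feature learning should say which directions, and by how much. The work [2] proposed an answer in terms of the function $f$ that the network computes:
$$W^\top W\ \propto\ \mathrm{AGOP}(f)^{1/2}.\tag{NFA}$$
Here the AGOP is the covariance of $\nabla f$ over the training inputs. The relation was observed across many architectures. It motivated RFMs, which learn features by imposing it directly.

The work [1] developed the linear theory. It showed that linear RFM (lin-RFM), with filter update $M=(\mathrm{AGOP}+\epsilon I)^{\alpha}$, is iteratively reweighted least squares, and that $\alpha=\frac14$ corresponds to the smoothed nuclear norm. It also derived the NFA for linear networks from the balancedness of consecutive weight matrices. On this basis it suggested viewing nonlinear networks as extensions of reweighted least squares.

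That suggestion needs the NFA for nonlinear networks, where the argument of [1] breaks down. Behind a ReLU, only the diagonal of the balancedness identity survives, and some ReLU networks that fit their target exactly violate the NFA [3]. We show that high dimension supplies a replacement for the lost identity. We prove three results.

1. **(NFA for arbitrary labels)** Let $K=\|W_0\|_F^2$ be the initialization scale, with $d^{2/3}\ll K\ll d$. For any label distribution with bounded second moment and a mild fourth moment bound, gradient flow on a plain ReLU network satisfies
$$W_t^\top W_t=(1\pm o(1))\big(2\pi\,\mathrm{AGOP}_t+(K/d)^2I\big)^{1/2}$$
uniformly over the training window (Theorem 1). The error is multiplicative in every direction, even when the condition number of $W_t^\top W_t$ grows to a power of $d$.

2. **(NFA and low-rank recovery from small initialization)** For quadratic targets of rank below $d/2$, and networks with an affine skip connection, the NFA holds in operator norm once $K$ exceeds a power of $\log d$. The network recovers the target matrix, and its weights do not grow in irrelevant directions (Theorem 2).

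3. **(A conservation law and a closed equation for training)** The Gram matrices of the positive and negative neurons remain approximately inverse to each other, up to a scalar. Both track a deterministic matrix Riccati equation (Theorem 3).

These results concern the phase of training that fits the labels up to degree two. On its natural time scale $O(\log d)$, they require polynomial width and sample size. We do not optimize the polynomials and make no claim of sample efficiency.

**Paper outline.** Section 2 states the main results. Section 3 analyzes the training dynamics, and Section 4 deduces the NFA. Section 5 discusses what remains open. Four supporting lemmas are proved in the appendices.

### 1.1 Related work on the NFA and training dynamics

**Theory of the NFA.** The linear result of [1] was extended to unbalanced initialization with weight decay in [3]. For nonlinear networks, [4] proves that the first nonzero time derivatives of centered versions of the two matrices align at $t=0$. The work [5] derives a different identity at critical points of a loss with weight decay, and [6] derives variants of the NFA from alignment hypotheses. Recent guarantees for RFMs [17, 18] concern the algorithm rather than trained networks. We know of no earlier proof of the NFA along the training trajectory of a ReLU network that learns features.

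**Quadratic activations.** Networks with quadratic activation obey closed matrix equations [10, 11, 12], and [11] uses the order-preserving property of Riccati flows. Our comparison argument adapts the classical fact that such flows do not expand the Thompson metric [16]. Our conservation law is a matrix analogue of the conserved product of positive and negative weights in diagonal linear networks [9], itself a form of balancedness [7]. The new step is to show that this structure survives the ReLU, and that it controls the input gradients of the network.

**Early training of ReLU networks.** One or two gradient steps are analyzed in [14, 15], and [14] identifies the role of the average Hessian of the target. The closest dynamical result is [13]. It shows that Hermite degrees zero and two dominate the first stage of truncated gradient descent for an orthogonal teacher with positive weights, using the teacher's sign symmetries. Theorem 1 assumes no symmetry of the labels.

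## 2 Neural Feature Ansatz for ReLU networks

### 2.1 Problem setup

We observe $n$ independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $\mathbb Ey^4\le d^{10}$. We write $\mathbb E_n$ for the sample average. The network is
$$f(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad \sigma(t)=\max(t,0),$$
and $W$ has rows $w_j$. Half of the neurons have sign $s_j=+1$ and half have $s_j=-1$. With $\theta_j$ independent and uniform on the unit sphere, we initialize
$$w_j(0)=\sqrt{K/m}\;\theta_j,\qquad a_j(0)=s_j\sqrt{K/m}.$$

Let $e=y-f(x)$ be the residual. We run gradient flow on the loss $\pi\mathbb E_ne^2$, where the factor $\pi$ only fixes the unit of time:
$$\dot a_j=2\pi\,\mathbb E_n[e\,\sigma(w_j\cdot x)],\qquad \dot w_j=2\pi a_j\,\mathbb E_n[e\,\sigma'(w_j\cdot x)\,x].\tag{1}$$
A solution is any absolutely continuous curve satisfying (1) almost everywhere, with each occurrence of $\sigma'(0)$ taken in $[0,1]$. Our results hold for every solution. The loss never increases, because $w_j\cdot x_i$ has zero derivative at almost every time at which it vanishes, so the chain rule applies.

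In the network *with an affine skip connection*, we add to $f$ an affine function kept at its least squares value. Then $e$ in (1) is the residual after this fit.

We use the centered AGOP, which a skip connection does not affect:
$$\mathrm{AGOP}_t=\mathbb E_n[\nabla f_t\nabla f_t^\top]-\mathbb E_n[\nabla f_t]\,\mathbb E_n[\nabla f_t]^\top .$$
The quadratic parts of the labels and of the network are encoded by
$$Y=\sqrt{2\pi}\;\mathbb E[y(xx^\top-I)],\qquad A_t=\sqrt{2\pi}\;\mathbb E[f_t(x)(xx^\top-I)].$$

We write $\|\cdot\|$ for the operator norm and $|Y|=(Y^2)^{1/2}$. The notation $X\approx_\eta X'$ means $e^{-\eta}X'\preceq X\preceq e^{\eta}X'$. The symbols $C$, $c$, $\lesssim$ and $O(\cdot)$ involve only absolute constants, and $d$ always exceeds an absolute constant. For a time horizon $T$, we set
$$L=T+\log d.$$

### 2.2 Main results

**Theorem 1 (Arbitrary labels).** *Consider the network without a skip connection. Suppose that*
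$$\mathbb Ey^2\le1,\qquad L^8d^{2/3}\le K\le d/L,\qquad m\ge e^{CL},\qquad n\ge d^C,$$
*and put $\eta=L^4d^{1/3}/\sqrt K$. With probability at least $1-1/d$, for all $t\in[0,T]$,*
$$W_t^\top W_t\ \approx_\eta\ \Big(2\pi\,\mathrm{AGOP}_t+\frac{K^2}{d^2}I\Big)^{1/2}.$$
*Moreover,*
$$\|A_t-Y\|\le\frac{4\log d}{t}+\eta,\qquad \big\|W_t^\top W_t-|Y|\big\|\le\frac{4\log d}{t}+\frac Kd+\eta .$$

**Theorem 2 (Low-rank quadratic targets).** *Consider the network with an affine skip connection. Suppose that $\mathbb E[y\mid x]$ is a polynomial of degree at most two, and that*
$$\|Y\|\le4,\qquad \operatorname{rank}Y<d/2,\qquad L^8\le K\le d^{2/3},\qquad m\ge e^{CL},\qquad n\ge d^C.$$
*Put $\eta=L^4/\sqrt K$. With probability at least $1-1/d$, for all $t\in[0,T]$,*
$$\big\|W_t^\top W_t-(2\pi\,\mathrm{AGOP}_t)^{1/2}\big\|\le\eta,$$
*and $|W_tv|^2\le10K/d$ for every unit vector $v\in\ker Y$. If the nonzero eigenvalues of $|Y|$ are at least $\gamma$, then for $10\gamma^{-1}\log d\le t\le T$,*
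$$\|A_t-Y\|\le\eta,\qquad \big\|W_t^\top W_t-|Y|\big\|\le\eta.$$

**Remarks.** The first layer filters its input through $M=(W^\top W)^{1/2}$. Theorem 1 gives $M\approx_{\eta/2}(2\pi\,\mathrm{AGOP}+\epsilon I)^{1/4}$ with $\epsilon=K^2/d^2$. This is the lin-RFM update with $\alpha=\frac14$. The offset $\epsilon$, introduced in [1] for the analysis, appears here as a memory of the initialization.

Both theorems describe substantial changes in the weights. In Theorem 1, if $\|Y\|$ is of order one, the top eigenvalue of $W^\top W$ grows by a factor of order $d/K$ within time $O(\log d)$. In Theorem 2, suppose that $Y$ has rank $r\gg K$, that $\gamma$ is of order one, and that $\eta$ is small. Then all but an $O(K/r)$ fraction of $\|W\|_F^2$ ends up in the range of $Y$, which initially holds a fraction of about $r/d$.

## 3 Training dynamics and the conservation law

We call the hypotheses of the two theorems Case 1 and Case 2. In both cases $\|Y\|\le4$ and $K\le d/L$. In Case 1, Bessel's inequality gives the stronger bound $\|Y\|_F\le 2\sqrt\pi\le4$. Set
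$$\delta=\eta L^{-3/2},\qquad \nu=d^{-2/3}.$$
Since $\eta\le1$, we have $\delta L\le L^{-1/2}$, which tends to zero as $d$ grows.

### 3.1 The motion of a neuron

Since $\sigma(t)=t\sigma'(t)$, the quantity $a_j^2-|w_j|^2$ is conserved [8]. Also $\log|w_j|$ has locally bounded derivative, so $a_j=s_j|w_j|$ at all times. Define
$$u_j=\frac{w_j}{|w_j|},\quad z_j=|w_j|w_j,\quad \rho_{jk}=u_j\cdot u_k,\quad P_\pm=\sum_{s_j=\pm1}w_jw_j^\top .$$
Then $f=\sum_js_j\sigma(z_j\cdot x)$, and (1) becomes
$$\dot z_j=s_j|z_j|(I+u_ju_j^\top)\;2\pi\mathbb E_n[e\,\sigma'(u_j\cdot x)x].\tag{2}$$

The Hermite expansion of the ReLU is
$$\sigma(t)=\frac1{\sqrt{2\pi}}+\frac t2+\frac{t^2-1}{2\sqrt{2\pi}}+(\text{terms of degree}\ge4).$$
Therefore
$$G:=W^\top W=P_++P_-,\qquad A=P_+-P_- .$$

**Lemma 1.** *With probability at least $1-1/(2d)$, the following holds for all balanced networks with $\operatorname{tr}G\le10d$ and all unit vectors $u$. The loss, the mean gradient, the AGOP and the vector $\mathbb E_n[e\,\sigma'(u\cdot x)x]$ are within $d^{-20}$ of their population counterparts.*

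With population averages, the right side of (2) is $s_j\nabla U(z_j)$, where $U(z)=2\pi|z|\,\mathbb E[e\,\sigma(z\cdot x)]$. For unit vectors with $u\cdot u'=\rho$, the arc-cosine formula [19] reads
$$2\pi\mathbb E[\sigma(u\cdot x)\sigma(u'\cdot x)]=1+\tfrac\pi2\rho+\tfrac12\rho^2+g(\rho),$$
where $g(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1-\rho^2/2$. Let $h$ be the part of $\mathbb E[y\mid x]$ of Hermite degree at least four, and let $R=Y-A$. Writing $u=z/|z|$, we obtain
$$U(z)=\alpha|z|^2+|z|\,\beta\cdot z+\tfrac12z^\top Rz+2\pi|z|\,\mathbb E[h\sigma(z\cdot x)]-|z|^2\sum_ks_k|z_k|\,g(u\cdot u_k).\tag{3}$$
Here $\alpha=\sqrt{2\pi}\,\mathbb Ee$ and $\beta=\pi\mathbb E[ex]$. In Case 2 we have $\alpha=0$, $\beta=0$ and $h=0$. In Case 1,
$$\alpha=\sqrt{2\pi}\,\mathbb Ey-\operatorname{tr}A,\qquad \beta=\pi\mathbb E[yx]-\frac\pi2\sum_ks_kz_k.\tag{4}$$

Put $\chi(\rho)=g'(\rho)=\arcsin\rho-\rho$ and $\omega=2g-\rho\chi$. These satisfy $|\chi|\le|\rho|^3$ and $|\omega|\le\rho^4$. Also put $\mathcal D(z)=2\pi\mathbb E[h\,\mathbf 1_{z\cdot x>0}\,x]$, which depends only on the direction of $z$. Differentiating (3) and using Lemma 1 gives, as long as $\operatorname{tr}G\le10d$,
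$$\begin{aligned}s_j\dot z_j={}&Rz_j+\Big(2\alpha-\sum_ks_k|z_k|\,\omega(\rho_{jk})\Big)z_j\\&+|z_j|\Big((I+u_ju_j^\top)\big(\beta+\mathcal D(u_j)\big)-\sum_ks_k\chi(\rho_{jk})z_k+O(d^{-20})\Big).\end{aligned}\tag{5}$$

### 3.2 The limiting Riccati equation

The leading term of (5) is linear in $z_j$. Define its flows by
$$\dot\Phi_\pm=\pm R_t\Phi_\pm,\qquad \Phi_\pm(0)=I,\qquad S_\pm=\Phi_\pm\Phi_\pm^\top.$$
Since $R_t$ is symmetric,
$$\Phi_-^\top\Phi_+=I,\qquad\text{and hence}\qquad S_-=S_+^{-1}.\tag{6}$$
For a positive definite matrix $S$, let $\tau(S)=\sqrt{\operatorname{tr}S/d}$ and $p(S)=K/(2d\,\tau(S))$. Write $\tau_\pm=\tau(S_\pm)$. Cauchy–Schwarz gives $\tau_+\tau_-\ge1$.

If the neurons followed the linear flows, $P_\pm$ would be close to $\hat P_\pm:=p(S_\pm)S_\pm$. By (6), the product $\hat P_+\hat P_-$ is a multiple of $I$. Thus $\hat G=\hat P_++\hat P_-$ and $\hat A=\hat P_+-\hat P_-$ satisfy
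$$\hat G=(\hat A^2+\epsilon I)^{1/2},\qquad \epsilon=\frac{K^2}{d^2\tau_+\tau_-}\le\frac{K^2}{d^2}.\tag{7}$$
This identity replaces balancedness.

Substituting $\hat A$ for $A$ closes the dynamics. Let $\bar S_+$ and $\bar S_-=\bar S_+^{-1}$ solve
$$\dot{\bar S}_\pm=\pm(Y\bar S_\pm+\bar S_\pm Y)-2p(\bar S_\pm)\bar S_\pm^2+2p(\bar S_\mp)I,\qquad \bar S_\pm(0)=I.\tag{8}$$
Define $\bar\tau_\pm,\bar P_\pm,\bar A,\bar G$ from $\bar S_\pm$ as above. They also satisfy (7).

**Lemma 2.** *The solution of (8) is diagonal in an eigenbasis of $Y$. For $t\le T$:*

* *(a) $\|\bar G\|\le9$, $\ \frac1{11}\le\bar\tau_\pm\le d$, and $\|\bar S_\pm\|\le d^2$.*
* *(b) $\|\bar A-Y\|\le4t^{-1}\log d$.*
* *(c) In Case 1, $\|\bar G\|_F\le8+K/\sqrt d$ and $\bar\tau_++\bar\tau_-\le2+16\sqrt d/K$.*
* *(d) In Case 2, $v^\top\bar Gv\le8K/d$ for unit $v\in\ker Y$. Also $\|\bar A-Y\|\le8K/d$ once $t\ge10\gamma^{-1}\log d$.*

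**Theorem 3.** *In either case, with probability at least $1-1/d$, for all $t\le T$,*
$$P_\pm\approx_{C\delta}\hat P_\pm,\qquad S_\pm\approx_{C\delta L}\bar S_\pm,\qquad P_\pm\approx_{C\delta L}\bar P_\pm .$$

There are two obstacles to proving this. First, $\Phi_\pm$ can be polynomially ill-conditioned, so a direct Gronwall estimate amplifies the nonlinear terms too much. We instead follow each neuron in the frame that moves with its own flow, where the interactions between neurons are not amplified. Second, $\Phi_\pm$ depends on the initialization. We handle this with a bound that is uniform over possible flows.

Fix a constant $C_0$. Call a matrix $\Psi$ *admissible* if
$$\|\Psi\|_F^2=d,\qquad \|\Psi\|^2\le C_0d/K,\qquad\text{and, in Case 1,}\quad\|\Psi^\top\Psi\|_F\le C_0\sqrt d .$$
Call a unit vector $\theta$ *typical for* $\Psi$ if
$$\big||\Psi\theta|-1\big|\le L/\sqrt K\qquad\text{and}\qquad|\mathcal D(\Psi\theta+\Delta)|\le\nu\ \text{ for all }|\Delta|\le K^{-1/2}.$$
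The second condition is automatic in Case 2.

**Lemma 3.** *Fix $C_0$ and $B$, and let $m\ge e^{CL}$ with $C$ and $d$ sufficiently large. With probability at least $1-1/(2d)$:*

* *(a) The initial ReLU network has $\mathbb Ef_0(x)^2\le1$, and for both signs and all unit $v$,*
$$\Big|\frac1m\sum_{s_j=\pm1}\theta_j\Big|\le\frac1{d^2},\qquad\Big\|\frac{2d}m\sum_{s_j=\pm1}\theta_j\theta_j^\top-I\Big\|\le\frac1d,\qquad\frac1m\sum_j(v\cdot\theta_j)^6\le\frac{16}{d^3}.$$
* *(b) The admissible matrices have a $\frac14K^{-1/2}$-net in operator norm such that, for each $\Psi$ in the net, at most $2me^{-BL}$ of the $\theta_j$ are not typical for $\Psi$.*

### 3.3 Proof of Theorem 3

We work on the events of Lemmas 1 and 3. The constants $C_0$ and $B$ are chosen in Steps 1 and 2. Let $[0,t_*]\subseteq[0,T]$ be the largest interval on which
$$S_+\approx_1\bar S_+\qquad\text{and}\qquad\|G\|\le10.\tag{9}$$
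Both bounds hold strictly at $t=0$. We will show that they hold strictly on $[0,t_*]$, which forces $t_*=T$.

**Step 1: Consequences of (9).** By Lemma 2, $\|\hat P_\pm\|\lesssim1$. Hence
$$\|R\|\lesssim1,\qquad 1\lesssim\tau_\pm\lesssim d,\qquad\|\Phi_\pm\|^2\lesssim d\tau_\pm/K,\qquad\hat P_\pm\succeq cd^{-4}I.\tag{10}$$
In Case 1 we also have $\tau_\pm\lesssim1$ and $\|S_\pm\|_F\lesssim(d/K)\|\bar G\|_F\lesssim\sqrt d$. So $\Psi_\pm:=\Phi_\pm/\tau_\pm$ is admissible for an absolute constant $C_0$, which we now fix.

In Case 1, monotonicity of the loss and Lemma 1 give $\mathbb Ee^2\lesssim1$. Therefore
$$|\alpha|+|\beta|+\|R\|_F\lesssim1.\tag{11}$$
In both cases, $\sum_k|z_k|\,|g(u\cdot u_k)|\le u^\top Gu\le10$, so (3) gives $|U(u)|\lesssim1$ on the unit sphere. Since $\frac d{dt}\log|z_j|=2s_jU(u_j)+O(d^{-20})$, every neuron satisfies
$$|z_j|\le(K/m)\,e^{C_1L},\tag{12}$$
with $C_1$ independent of $B$.

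**Step 2: Discarding atypical neurons.** Fix $B=C_1+30$. We have $\|\dot\Psi_\pm\|\le2\|R\|\|\Psi_\pm\|\lesssim\sqrt{d/K}$. Thus at most $d^2$ points of the net approximate both paths $\Psi_\pm$ on $[0,t_*]$ to within $\frac12K^{-1/2}$. Call $j$ *good* if $\theta_j$ is typical for all of these points, and *bad* otherwise.

By Lemma 3(b) and (12), the bad neurons form a fraction at most $d^{-20}$ of all neurons, and
$$\sum_{j\text{ bad}}|z_j|\le d^{-20}.\tag{13}$$
We may therefore restrict both sums in (5) to good $k$. We denote such sums by $\sum'$.

**Step 3: The moving frame.** For good $j$ with sign $s$, define $\vartheta_j$ and $\xi_j$ by
$$z_j=\frac Km\,e^{\vartheta_j}\,\Phi_s\xi_j,\qquad s\dot\vartheta_j=2\alpha-{\sum_k}'s_k|z_k|\,\omega(\rho_{jk}),\qquad\vartheta_j(0)=0.$$
Then $\xi_j(0)=\theta_j$, and (5) becomes
$$s\dot\xi_j=|\Phi_s\xi_j|\;\Phi_s^{-1}\Big((I+u_ju_j^\top)(\beta+\mathcal D(u_j))-{\sum_k}'s_k\chi(\rho_{jk})z_k+O(d^{-20})\Big).\tag{14}$$
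Consider the largest initial subinterval of $[0,t_*]$ on which
$$|\xi_j-\theta_j|\le\delta/\sqrt d\quad\text{and}\quad|\vartheta_j|\le\delta\qquad\text{for all good }j.\tag{15}$$

On this interval, $\Psi_s\xi_j=\Psi\theta_j+\Delta$ for one of the chosen net points $\Psi$, with $|\Delta|\le(\frac12+C\delta)K^{-1/2}\le K^{-1/2}$. Typicality gives
$$|\Phi_s\xi_j|=(1+O(\delta))\,\tau_s,\qquad|\mathcal D(u_j)|\le\nu.\tag{16}$$

For a quantity $X_k$ indexed by the good neurons of one sign $s$, write $\|X_k\|_q=(\frac1m\sum'|X_k|^q)^{1/q}$. Lemma 3(a), (10), (15) and (16) give, for every vector $v$,
$$\|v\cdot\xi_k\|_2=\frac{(1+O(\delta))\,|v|}{\sqrt{2d}},\qquad\|v\cdot\xi_k\|_6\lesssim\frac{|v|}{\sqrt d},\qquad\|v\cdot u_k\|_6\lesssim\frac{|v|}{\sqrt{K\tau_s}}.\tag{17}$$

We bound the sum in (14) by testing it against a unit vector and applying Hölder's inequality.

*Neurons of the same sign.* Here $\Phi_s^{-1}z_k=(K/m)e^{\vartheta_k}\xi_k$. These neurons contribute to $|\dot\xi_j|$ at most a constant times
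$$\tau_s\,K\,\|\rho_{jk}\|_4^3\,d^{-1/2}\lesssim\tau_sK(K\tau_s)^{-3/2}d^{-1/2}\lesssim(Kd)^{-1/2}.$$

*Neurons of the opposite sign.* By (6), $\Phi_s^{-1}z_k=(K/m)e^{\vartheta_k}\Phi_{-s}^\top\Phi_{-s}\xi_k$, which can be large. But (6) and (16) also give $|\rho_{jk}|\lesssim|\xi_j\cdot\xi_k|/(\tau_+\tau_-)$. These neurons therefore contribute at most a constant times
$$\tau_s\,K\,\|\Phi_{-s}\|^2\,\big(\tau_+\tau_-\sqrt d\big)^{-3}\,d^{-1/2}\lesssim\frac1{(\tau_+\tau_-)^2\,d}\le(Kd)^{-1/2}.$$

Similarly, $\sum'|z_k|\,|\omega(\rho_{jk})|\lesssim\sum_\pm K\tau_\pm(K\tau_\pm)^{-2}\lesssim1/K$. The remainder in (14) contributes $O(d^{-18})$. In Case 2 we conclude that
$$|\dot\xi_j|\lesssim(Kd)^{-1/2},\qquad|\dot\vartheta_j|\lesssim1/K,\tag{18}$$
and in Case 1 that
$$|\dot\xi_j|\lesssim(Kd)^{-1/2}+\sqrt{d/K}\,(\nu+|\beta|),\qquad|\dot\vartheta_j|\lesssim1/K+|\alpha|.\tag{19}$$

**Step 4: The constant and linear residuals are damped.** This step is needed only in Case 1. By (16) and (17), $|\sum's_k\chi(\rho_{jk})z_k|\lesssim1/K\le\nu$. So for good $j$,
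$$s_j\dot z_j=Rz_j+2\alpha z_j+|z_j|(I+u_ju_j^\top)\beta+O(\nu|z_j|).$$
For bad $j$ the same holds with error $O(d|z_j|)$. By (13) and (16), $N:=\operatorname{tr}G$ is of order $K$, and the errors sum to $O(K\nu)$.

Let $Z=\sum_jz_j$ and $Z^\circ=\sum_js_jz_j$. By (4) and (11), both $Z^\circ$ and $\operatorname{tr}A$ are $O(1)$. Since $K\nu\ge1$,
$$\dot Z=(R+2\alpha I)Z^\circ+(\operatorname{tr}A)\beta+A\beta+O(K\nu)=O(K\nu).$$
Hence $|Z|\lesssim LK\nu$. Differentiating (4) gives
$$\dot\beta=-\tfrac\pi2\big[(NI+G)\beta+(R+2\alpha I)Z\big]+O(K\nu),$$
$$\dot\alpha=-2N\alpha-2\beta\cdot Z-\operatorname{tr}(RG)+O(K\nu).$$
Here $|\operatorname{tr}(RG)|\le\|R\|_F\sqrt{\|G\|N}\lesssim\sqrt K$. It follows that
$$|\beta_t|\lesssim|\beta_0|e^{-cKt}+L\nu,\qquad|\alpha_t|\lesssim e^{-cKt}+L\nu+K^{-1/2}.\tag{20}$$

**Step 5: The neurons follow the linear flows.** Integrate (18), or (19) together with (20), over a time at most $L$. This gives
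$$\sqrt d\,|\xi_j-\theta_j|+|\vartheta_j|\lesssim\begin{cases}L^2d^{1/3}/\sqrt K&\text{in Case 1,}\\ L/\sqrt K&\text{in Case 2.}\end{cases}$$
In both cases this is $O(\delta/\sqrt L)$, a strict improvement on (15). So (15) holds on all of $[0,t_*]$.

The good neurons contribute to $P_\pm$ the matrix
$$\frac Km\,\Phi_\pm\Big({\sum_{s_j=\pm1}}'\ \frac{e^{\vartheta_j}\,\xi_j\xi_j^\top}{|\Phi_\pm\xi_j|}\Big)\Phi_\pm^\top .$$
By (15)–(17), this is $\approx_{C\delta}\hat P_\pm$. The bad neurons are negligible by (10) and (13). Thus
$$P_\pm=p(S_\pm)\,\Phi_\pm(I+E_\pm)\Phi_\pm^\top,\qquad\|E_\pm\|\lesssim\delta.\tag{21}$$

**Step 6: Comparison with the Riccati equation.** By (6) and (21),
$$\Phi_+^{-1}(A-\hat A)\Phi_+=p(S_+)\,E_+\Phi_+^\top\Phi_+-p(S_-)\,\Phi_-^\top\Phi_-E_- .$$
This matrix has norm $O(\delta)$, and its transpose is $\Phi_-^{-1}(A-\hat A)\Phi_-$. Since $\dot S_\pm=\pm(RS_\pm+S_\pm R)$, the pair $S_\pm$ solves (8) up to errors $\mathcal E_\pm$ with
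$$-C_2\delta S_\pm\preceq\mathcal E_\pm\preceq C_2\delta S_\pm.$$

Let $\mu(t)=e^{2C_2\delta(t+1)}$. We claim that $S_\pm\prec\mu\bar S_\pm$ on $[0,t_*]$. Otherwise, consider the first time at which this fails, say for the sign $+$. At that time there is a unit vector $v$ with $S_+v=\mu\bar S_+v$ and $\frac d{dt}v^\top(S_+-\mu\bar S_+)v\ge0$.

By inversion, $\mu^{-1}\bar S_\pm\preceq S_\pm\preceq\mu\bar S_\pm$. Hence $p(S_+)\ge\mu^{-1/2}p(\bar S_+)$ and $p(S_-)\le\mu^{1/2}p(\bar S_-)$. The terms containing $Y$ cancel, so the derivative equals
$$-2\mu\big(\mu p(S_+)-p(\bar S_+)\big)|\bar S_+v|^2+2\big(p(S_-)-\mu p(\bar S_-)\big)+v^\top(\mathcal E_+-2C_2\delta S_+)v .$$
The first two terms are nonpositive and the third is negative, a contradiction.

Therefore $S_\pm\approx_{C\delta L}\bar S_\pm$. With (21), this gives $P_\pm\approx_{C\delta L}\bar P_\pm$ and $\|G\|\le9e^{C\delta L}<10$. Both bounds in (9) hold strictly, so $t_*=T$. $\square$

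## 4 From the conservation law to the NFA

By (7), it remains to pass from $\hat A$ to $A$, and from $A^2$ to the AGOP. The first passage uses the following lemma.

**Lemma 4.** *Let $A,\hat A$ be symmetric with norms at most $e^\Lambda\sqrt\epsilon$, where $\Lambda\ge1$, and let $\hat G=(\hat A^2+\epsilon I)^{1/2}$. If $-\delta\hat G\preceq A-\hat A\preceq\delta\hat G$ and $\delta\Lambda\le c$, then $(A^2+\epsilon I)^{1/2}\approx_{C\delta\Lambda}\hat G$.*

**Proof of Theorems 1 and 2.** Take $\epsilon$ from (7), so that $\epsilon\gtrsim d^{-4}$ by (10). By (21), $\pm(A-\hat A)\preceq C\delta\hat G$. Lemma 4, with $\Lambda=O(\log d)$, gives
$$\Gamma:=(A^2+\epsilon I)^{1/2}\approx_{C\delta L}\hat G\approx_{C\delta}G.\tag{22}$$

We have $\nabla f=\sum_js_jz_j\mathbf 1_{u_j\cdot x>0}$. Two of these indicators have covariance $\arcsin(\rho_{jk})/(2\pi)$. Since $\arcsin\rho=\rho+\chi(\rho)$ and $\sum_{j,k}s_js_k\rho_{jk}z_jz_k^\top=A^2$, Lemma 1 and (13) give
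$$2\pi\,\mathrm{AGOP}=A^2+H+O(d^{-19}),\qquad H={\sum_{j,k}}'s_js_k\,\chi(\rho_{jk})\,z_jz_k^\top.\tag{23}$$

The Taylor coefficients of $\chi$ are nonnegative, so $\chi(u\cdot u')$ is a positive semidefinite kernel. Thus $0\preceq H\preceq2H_++2H_-$, where $H_\pm$ keeps only the pairs in which both signs are $\pm$. Let $\varrho_\pm^6=m^{-2}\sum'\rho_{jk}^6$, summed over those pairs. Cauchy–Schwarz and (17) give
$$v^\top H_\pm v\lesssim K^2\varrho_\pm^3\,\frac{|\Phi_\pm^\top v|^2}d=2K\tau_\pm\varrho_\pm^3\;v^\top\hat P_\pm v.$$

In Case 2, (17) gives $\varrho_\pm\lesssim(K\tau_\pm)^{-1/2}$. In Case 1, apply (17) first in $k$. Then apply it in $j$ to each row of $\Psi_\pm^\top\Psi_\pm$ and use Minkowski's inequality:
$$\varrho_\pm\lesssim d^{-1/2}\,\big\||\Psi_\pm^\top\Psi_\pm\xi_j|\big\|_6\lesssim d^{-1}\|\Psi_\pm^\top\Psi_\pm\|_F\lesssim d^{-1/2}.$$
Hence $0\preceq H\preceq\kappa\Gamma$, where $\kappa\lesssim Kd^{-3/2}$ in Case 1 and $\kappa\lesssim K^{-1/2}$ in Case 2.

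The remainder in (23) has norm at most $\delta\epsilon$. Therefore
$$(1-\delta)\Gamma^2\preceq2\pi\,\mathrm{AGOP}+\epsilon I\preceq\big((1+\delta)\Gamma+\kappa I\big)^2.$$
The square root is operator monotone, so
$$(1-\delta)\Gamma\preceq(2\pi\,\mathrm{AGOP}+\epsilon I)^{1/2}\preceq(1+\delta)\Gamma+\kappa I.\tag{24}$$

In Case 1, Lemma 2(c) and Theorem 3 give $\epsilon=e^{O(\delta L)}K^2/d^2$. Since $\Gamma\succeq\sqrt\epsilon I$, we get $\kappa I\preceq Cd^{-1/2}\Gamma$. Then (22) and (24) prove the NFA with multiplicative error $C\delta L\le\eta$.

In Case 2, (22) and (24) give an additive error $O(\delta L+K^{-1/2})$. Dropping $\epsilon$ costs at most $K/d\le K^{-1/2}$, so the total is at most $\eta$.

Finally, Theorem 3 gives $\|A-\bar A\|\lesssim\delta L$ and $G\approx_{C\delta L}\bar G$. Since $\bar A$ commutes with $Y$, (7) gives $\|\bar G-|Y|\|\le\|\bar A-Y\|+K/d$. The remaining claims follow from Lemma 2(b) and (d). $\square$

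**Remarks.** In Case 1 the mean gradient is $\mathbb E[yx]-\beta/\pi+O(d^{-20})$. If $\mathbb E[yx]=0$, then Lemma 3(a) and (20) bound its squared norm by $O(L^2\nu^2)\le\delta\epsilon$. Theorem 1 then also holds for the uncentered AGOP. In general, centering is necessary. For $y=x_1$ we have $Y=0$, and $W^\top W$ stays near $(K/d)I$, while the uncentered AGOP acquires an eigenvalue near one.

## 5 Summary and Broader perspectives

**Summary.** We proved that two-layer ReLU networks on high-dimensional Gaussian inputs satisfy the NFA, with exponent $\frac12$, while they learn the quadratic part of their labels. No regularization or convergence assumption is needed. Positive and negative neurons are carried by mutually dual linear flows, and the resulting conservation law ties $W^\top W$ to the AGOP. In this regime, gradient flow maintains the same relation that lin-RFM imposes at each update.

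**Broader perspectives on the range of the ansatz.** The proof needs the neurons to remain nearly orthogonal on average, which the lower bound on $K$ guarantees. It does not cover later phases in which neurons collapse onto a few directions, and the example in [3] shows that the NFA can fail for such networks. Extensions to deep networks, anisotropic inputs and sample sizes near the statistical limit remain open.

## A Proof of Lemma 1

We use the following maximal inequality [20, Theorems 2.6.7 and 2.14.1]. For a measurable class $\mathcal C$ of sets of VC dimension $V$, and a square-integrable function $q$,
$$\mathbb E\sup_{F\in\mathcal C}\big|(\mathbb E_n-\mathbb E)[q\mathbf 1_F]\big|\lesssim\sqrt{V\,\mathbb Eq^2/n}.$$
Take $\mathcal C$ to be the intersections of at most two half-spaces, so that $V\lesssim d$. Let $q$ range over the $O(d^2)$ monomials of degree at most two in $(x,y)$. By Markov's inequality, with probability at least $1-1/(2d)$, all these deviations are at most $d^{O(1)}/\sqrt n$, and all $\mathbb E_nq^2$ are at most $d^{O(1)}$.

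We have $f=\sum_ks_k(z_k\cdot x)\mathbf 1_{u_k\cdot x>0}$ with $\sum_k|z_k|\le10d$. So each quantity in the lemma is a polynomial of degree at most two in these averages, with coefficients of total size $d^{O(1)}$. With a skip connection, it is a polynomial of bounded degree that also involves the inverse Gram matrix of $(1,x)$. That matrix is within $d^{O(1)}/\sqrt n$ of the identity.

Almost surely, no hyperplane through the origin contains more than $d$ sample points. The choice of $\sigma'(0)$ therefore changes each average by at most $\sqrt{2d\,\mathbb E_nq^2/n}$. The total error is $d^{O(1)}/\sqrt n$, which is at most $d^{-20}$ when $n\ge d^C$. $\square$

## B Proof of Lemma 2

Work in an eigenbasis of $Y$, with eigenvalues $\lambda_i$. The solution of (8) is $\bar S_\pm=\operatorname{diag}(e^{\pm2b_i})$, where
$$\dot b_i=r_i:=\lambda_i-q_i^++q_i^-,\qquad q_i^\pm=\frac{Ke^{\pm2b_i}}{2d\,\bar\tau_\pm},\qquad b_i(0)=0.$$
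The $q_i^\pm$ are the eigenvalues of $\bar P_\pm$, and the $r_i$ are those of $Y-\bar A$. Let $\langle r\rangle_\pm$ be the average of the $r_k$ with weights $q_k^\pm$. Differentiation gives
$$\dot r_i=-\sum_\pm q_i^\pm\big(2r_i-\langle r\rangle_\pm\big).\tag{25}$$

Let $M=\max_i|r_i|$. At an index attaining the maximum, $|r_i|$ decreases at rate at least $(q_i^++q_i^-)M$. So $M$ is nonincreasing, $M\le4$, and the solution exists for all time. By (25) and Cauchy–Schwarz, $\sum_ir_i^2$ is also nonincreasing.

**(a)** We have $\|\bar A\|\le8$, so $\|\bar G\|\le9$ by (7). From $K\bar\tau_\pm/2=\operatorname{tr}\bar P_\pm\le9d$ we get $\bar\tau_\pm\le18d/K\le d$. Then $e^{\pm2b_i}\le324d^2/K^2\le d^2$, so $|b_i|\le\log d$.

For the lower bound on $\bar\tau_\pm$, let $\lambda_\iota$ be a median eigenvalue. In Case 1, $|\lambda_\iota|\le4\sqrt{2/d}\le1/L$. In Case 2, $\lambda_\iota=0$.

The $b_i$ solve the same scalar equation apart from the constant $\lambda_i$, so they are ordered as the $\lambda_i$ are. Hence $\bar\tau_\pm\ge e^{\pm b_\iota}/\sqrt2$ and $q_\iota^\pm\le(K/d)e^{\pm b_\iota}$. When $b_\iota\le0$, this gives $\dot b_\iota\ge-1/L-K/d\ge-2/L$. The symmetric bound holds when $b_\iota\ge0$. Thus $|b_\iota|\le2$ on $[0,T]$, and $\bar\tau_\pm\ge1/11$.

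**(b)** Let $t_1<t_2$ satisfy $M(t_1)\le2\mu$, where $\mu=M(t_2)>0$. Say $r_i(t_2)=\mu$; the other sign is symmetric. On $[t_1,t_2]$, (25) gives
$$\dot r_i\le-2(q_i^++q_i^-)(r_i-\mu).$$
Since $r_i(t_2)=\mu$, this forces $r_i\ge\mu$ on the whole interval. Therefore $(t_2-t_1)\mu\le b_i(t_2)-b_i(t_1)\le2\log d$.

Now split $[0,t]$ into intervals on which $M$ lies between $2^kM(t)$ and $2^{k+1}M(t)$, for $k\ge0$. Summing their lengths gives $tM(t)\le4\log d$.

**(c)** We have $\|\bar A\|_F\le2\|Y\|_F\le8$. By (7), $\|\bar G\|_F\le8+K/\sqrt d$ and $K(\bar\tau_++\bar\tau_-)/2=\operatorname{tr}\bar G\le8\sqrt d+K$.

**(d)** If $\lambda_i=0$, then $b_i=b_\iota$. So $|r_i|\le q_i^++q_i^-\le(e^2+e^{-2})K/d\le8K/d$.

After time $8\gamma^{-1}\log d$, part (b) gives $M\le\gamma/2\le2$. Hence $q_i^++q_i^-\ge\gamma/2$ whenever $\lambda_i\ne0$. From then on, $M$ decays exponentially at rate at least $\gamma/2$ as long as it exceeds $8K/d$. A further time $2\gamma^{-1}\log d$ suffices. $\square$

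## C Proof of Lemma 3

**(a)** The signs are balanced, so $f_0(x)$ has mean zero over the initialization, and its expected squared $L^2$ norm is at most $K^2/m$. This bound and the next two follow from Markov's inequality for second moments. For the last bound, use $\mathbb E(v\cdot\theta)^6\le15/d^3$ and Hoeffding's inequality on a $d^{-4}$-net of the sphere.

**(b)** The admissible matrices have a net of the required mesh with at most $\exp(Cd^2\log d)$ points. By Hoeffding's inequality and a union bound, it suffices to fix an admissible $\Psi$ and show that a uniform $\theta$ is atypical with probability at most $e^{-BL}$.

The function $\theta\mapsto|\Psi\theta|$ is $\|\Psi\|$-Lipschitz and has second moment one. By concentration on the sphere, the first typicality condition fails with probability at most $2e^{-cL^2}\le\frac12e^{-BL}$. This settles Case 2.

In Case 1, let $F$ be the event that the first condition holds and the second fails. Suppose, for a contradiction, that $\mathbb P(F)\ge e^{-q}$ with $q=BL+1$.

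The map $\mathcal D$ is continuous away from zero. So on $F$ we can measurably choose $\Delta(\theta)$ with $|\Delta|\le K^{-1/2}$ and a unit vector $a(\theta)$ such that
$$a\cdot\mathcal D(u)>\nu,\qquad u=\frac{\Psi\theta+\Delta}{|\Psi\theta+\Delta|}.$$
The denominator is at least $\frac12$.

Let $\zeta_{u,a}$ be the part of $\mathbf 1_{u\cdot x>0}\,a\cdot x$ of Hermite degree at least four. Then $a\cdot\mathcal D(u)=2\pi\langle h,\zeta_{u,a}\rangle$, and $\|h\|_{L^2}\le1$. Average over $F$ and apply Cauchy–Schwarz. With primes denoting an independent copy of $\theta$,
$$\nu^2\le4\pi^2\;\mathbb E\big[\langle\zeta_{u,a},\zeta_{u',a'}\rangle\ \big|\ \theta,\theta'\in F\big].\tag{26}$$

Put $\rho=u\cdot u'$. For $|\rho|<1$, the quantity $2\pi\langle\zeta_{u,a},\zeta_{u',a'}\rangle$ is the mixed derivative of $|z||z'|\,g\big(\frac{z\cdot z'}{|z||z'|}\big)$ at $(u,u')$ in the directions $a$ and $a'$. It equals
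$$g'(\rho)\,a\cdot a'+g''(\rho)\,(a\cdot u'-\rho\,a\cdot u)(a'\cdot u-\rho\,a'\cdot u')+\big(g(\rho)-\rho g'(\rho)\big)(a\cdot u)(a'\cdot u').$$
Use this formula for $|\rho|\le\frac12$, and the bound $\|\zeta_{u,a}\|_{L^2}\le1$ otherwise. We obtain
$$|\langle\zeta_{u,a},\zeta_{u',a'}\rangle|\lesssim|\rho|^3+\rho^2\,|a\cdot u'|\,|a'\cdot u|.\tag{27}$$

For fixed $v$ and $k\ge2$, we have $\|v\cdot\theta\|_{L^k}\lesssim|v|\sqrt{k/d}$. Applying this to one variable at a time gives
$$\|\theta^\top\Psi^\top\Psi\theta'\|_{L^k}\lesssim\frac kd\|\Psi^\top\Psi\|_F\lesssim\frac k{\sqrt d}.$$
It also gives $\|v(\theta)\cdot\Psi\theta'\|_{L^k}\lesssim\sqrt{k/K}$ for any function $v(\theta)$ of norm at most one. Since $K\ge\sqrt d$ and $|\Delta|\le K^{-1/2}$, it follows that
$$\|\rho\,\mathbf 1_{F\times F}\|_{L^{4q}}\lesssim q\,d^{-1/2},\qquad\|(a\cdot u')\,\mathbf 1_{F\times F}\|_{L^{4q}}\lesssim\sqrt q\,d^{-1/4}.$$

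By Hölder's inequality, the conditional expectation of a variable $X$ given $F\times F$ is at most $\mathbb P(F)^{-2/q}\|X\mathbf 1_{F\times F}\|_{L^q}$, and $\mathbb P(F)^{-2/q}\le e^2$. So (26) and (27) give $d^{-4/3}\lesssim q^3d^{-3/2}$, that is, $d^{1/6}\lesssim L^3$.

But the bounds on $K$ in Theorem 1 imply $L^9\le d^{1/3}$, so $L^3\le d^{1/9}$. This is a contradiction for large $d$. $\square$

## D Proof of Lemma 4

Rescale so that $\epsilon=1$. For $s\in[0,1]$, let
$$\Delta=A-\hat A,\qquad A_s=\hat A+s\Delta,\qquad\Gamma_s=(A_s^2+I)^{1/2}.$$
Write the eigenvalues of $A_s$ as $\sinh t_i$, where $|t_i|\le\Lambda+1$. Differentiating $\Gamma_s^2=A_s^2+I$ gives, in an eigenbasis of $A_s$,
$$(\partial_s\Gamma_s)_{ik}=\frac{\sinh t_i+\sinh t_k}{\cosh t_i+\cosh t_k}\,\Delta_{ik}=\tanh\Big(\frac{t_i+t_k}2\Big)\Delta_{ik}.$$

Multiply $\tanh$ by a smooth cutoff equal to one on $[-\Lambda-1,\Lambda+1]$. This gives a function $\varphi$ whose Fourier transform satisfies
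$$\|\hat\varphi\|_{L^1}\lesssim\|\varphi\|_{L^2}+\|\varphi'\|_{L^2}\lesssim\Lambda.$$
By Fourier inversion, entrywise multiplication by $\varphi(\frac{t_i+t_k}2)$ is an integral of maps $X\mapsto DXD$, with $D$ diagonal and unitary, of total weight $O(\Lambda)$. It also commutes with diagonal scaling. Therefore
$$\big\|\Gamma_s^{-1/2}(\partial_s\Gamma_s)\Gamma_s^{-1/2}\big\|\lesssim\Lambda\,\big\|\Gamma_s^{-1/2}\Delta\,\Gamma_s^{-1/2}\big\|\le2\delta\Lambda$$
as long as $\Gamma_s\succeq\hat G/2$.

Thus $|\partial_s\log v^\top\Gamma_sv|\lesssim\delta\Lambda$ for every $v\ne0$. When $\delta\Lambda$ is small, the condition $\Gamma_s\succeq\hat G/2$ persists on $[0,1]$. Integrating in $s$ gives $\Gamma_1\approx_{C\delta\Lambda}\hat G$. $\square$
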